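# Newton's Method with Matrix Step Sizes Solves the Algebraic Riccati Equation in a Doubly Logarithmic Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study step size control for Newton's method applied to the continuous-time algebraic Riccati equation of order $n$ with positive semidefinite quadratic coefficient. We give an explicit rule for a matrix-valued step size that costs one extra shifted linear solve per step. In exact arithmetic, from any stabilizing initial gain, the resulting method reduces a trace measure of the error by a factor $\varepsilon$ with $O(n^2\log(n\log(1/\varepsilon)))$ Lyapunov solves. The constant is absolute, and the optimal closed loop may have eigenvalues on the imaginary axis. Newton's method itself can need a number of steps proportional to $n\log(1/\varepsilon)$. For equations with one input and a stabilizing solution, the same bound on the number of Newton steps holds with real step sizes in $[0,2]$, some of them found by an exact line search.

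## 1 Introduction

We consider the continuous-time algebraic Riccati equation (CARE)

$$0=\mathcal R(X)=Q+A^HX+XA-XGX,\qquad G=BB^H, \tag{1}$$

where $A\in\mathbb C^{n\times n}$, $Q=Q^H\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$. The generalized equation treated by Benner and Byers reduces to this form [4, Section 3]. A gain $K\in\mathbb C^{m\times n}$ is *stabilizing* if $A_K=A-BK$ is stable, that is, if all its eigenvalues have negative real part. Throughout the paper we assume the following.

**(H)** A stabilizing gain $K_0$ is given, and (1) has a Hermitian solution $X_*$ such that $A_*=A-GX_*$ has no eigenvalue in the open right half plane.

Such a solution exists, for example, if $(A,B)$ is stabilizable and $Q\ge0$ [14]. If $(A,Q)$ is also detectable, then $A_*$ is stable. We do not exclude the *critical case*, in which $A_*$ has imaginary eigenvalues. We write $K_*=B^HX_*$.

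For a stabilizing gain $K$, let $P(K)$ be the solution of the Lyapunov equation

$$A_K^HP+PA_K+Q+K^HK=0 .$$

In Kleinman's formulation [13], Newton's method for (1) reads as follows.

**Algorithm 1 (Newton's method)**

1. $P_0\leftarrow P(K_0)$.
2. FOR $j=0,1,2,\dots$
   - 2.1 $K_{j+1}\leftarrow B^HP_j$.
   - 2.2 $P_{j+1}\leftarrow P(K_{j+1})$.

   END FOR

The iterates decrease to $X_*$. We measure their error by the *gap*

$$\rho(P)=\operatorname{trace}\,G(P-X_*),$$

which is the excess cost of the feedback, summed over unit impulses in the $m$ inputs. Corollary 11 converts it into a bound in norm.

If $A_*$ is stable, convergence is eventually quadratic. However, a poor starting gain or a nearly critical equation can cause a long linear phase first. In the critical case this phase need never end.

**Example 1** Let $A$ be the nilpotent upper shift, $B=e_n$ and $Q=0$, so that $X_*=0$. For every real stabilizing $K_0$, Algorithm 1 gives $\rho(P_j)\ge \gamma\,2^{-j/n}$ with a constant $\gamma>0$ (see Section 4). Reducing the gap by a factor $\varepsilon$ thus takes at least $n\log_2(1/\varepsilon)-O(1)$ steps as $\varepsilon\to0$.

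Benner and Byers [4] proposed to shorten the linear phase by step size control. They showed that step sizes in $[0,2]$ preserve stability, and they chose the one that minimizes the Frobenius norm of the residual. Guo and Laub [10] weakened the controllability hypothesis of their convergence theorem to stabilizability. The technique is now a standard part of large-scale solvers [5, 19].

These results do not say how much step size control can save. Guo and Lancaster [9] accelerate the critical case by a double step when the imaginary eigenvalues are semisimple. Doubling algorithms converge linearly in the critical cases analyzed in [8]. A doubly logarithmic iteration count is known for the scaled Newton iteration for the polar decomposition [7], but that iteration decouples into scalar ones. We are not aware of such a bound for Newton's method on a general CARE.

In this paper we show that step size control can make the iteration count doubly logarithmic for every equation satisfying (H). We allow the step size to be an $m\times m$ matrix $S$ with $\|I-S\|_2\le1$. Its value is given by a closed formula, using only quantities that the Lyapunov solver already provides. The iterates satisfy

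$$\rho(P_j)\le\varepsilon\,\rho(P_0)\qquad\text{for all }\ j\ge c\,n^2\log\bigl(2n\log(e/\varepsilon)\bigr), \tag{2}$$

where $c$ is an absolute constant. In particular, the starting gain and the conditioning of the equation enter the length of the linear phase only through a double logarithm. If $m=1$ and $A_*$ is stable, then (2) is also attained by an iteration of exactly the form studied in [4], with real step sizes in $[0,2]$ and a different line search.

All statements refer to exact arithmetic, including the Schur forms computed by the Lyapunov solver. The step matrices may be complex even if the data are real.

Several ingredients come from earlier work.

- The step we use is modeled on Hewer's iteration [11] after a Cayley transformation.
- We compare it with a step of the RADI iteration [3, 16]. The variational argument in Lemmas 6 and 7 follows the optimal control interpretation of that iteration in [17].
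- Doubly logarithmic bounds obtained from clusters of roots are known for polynomial root finding [18].
- Our rule of squaring a parameter after a success and taking its square root after a failure is that of [1].

Section 2 introduces the step matrices and the algorithm. Section 3 proves (2) and its consequences. Section 4 works out some examples, and Section 5 contains final remarks. Two technical proofs are deferred to the appendices.

## 2 Step Size Control by Step Matrices

We replace Step 2.1 of Algorithm 1 by

$$K_{j+1}\leftarrow K_j+S_j\,(B^HP_j-K_j),\qquad S_j\in\mathbb C^{m\times m}.$$

We call a step with $S_j=I$ a *full step*.

Suppose that $K_j=B^HX_j$ with $X_j$ Hermitian. Then $N_j=P_j-X_j$ is the Newton direction at $X_j$, and the choice $S_j=t_jI$ with real $t_j$ gives the iteration $X_{j+1}=X_j+t_jN_j$ of [4].

For every gain $K$ and every Hermitian $X$, completing the square gives

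$$A_K^HX+XA_K+Q+K^HK=\mathcal R(X)+(K-B^HX)^H(K-B^HX). \tag{3}$$

The next lemma extends [4, Lemma 9] from the interval $[0,2]$ to a ball of matrices.

**Lemma 1** *Let $K$ be stabilizing, $P=P(K)$ and $D=K-B^HP$. Then $P\ge X_*$ and $\mathcal R(P)=-D^HD$.*

*Let $S=I-U$, where $\|U\|_2<1$, or where $\|U\|_2\le1$ and $A_*$ is stable. Then*

$$K'=K+S(B^HP-K)=B^HP+UD$$

*is stabilizing, and*

$$P-P(K')=\int_0^\infty e^{A_{K'}^Ht}D^H(I-U^HU)D\,e^{A_{K'}t}\,dt\ \ge 0. \tag{4}$$

**Proof:** Taking $X=P$ in (3) gives $\mathcal R(P)=-D^HD$. Taking $X=X_*$ shows that $E=P-X_*$ satisfies

$$A_K^HE+EA_K=-(K-K_*)^H(K-K_*),$$

so $E\ge0$.

Now apply (3) with the gain $K'$ to $P$ and to $X_*$. This gives

$$A_{K'}^HP+PA_{K'}+Q+K'^HK'=-D^H(I-U^HU)D \tag{5}$$

and

$$A_{K'}^HE+EA_{K'}=-D^H(I-U^HU)D-(K'-K_*)^H(K'-K_*).$$

Suppose that $A_{K'}x=\lambda x$ with $x\ne0$ and $\operatorname{Re}\lambda\ge0$. Since $E\ge 0$, the last equation forces $K'x=K_*x$ and $x^HD^H(I-U^HU)Dx=0$. The first equality gives $A_*x=\lambda x$, which is impossible if $A_*$ is stable. If $\|U\|_2<1$, the second gives $Dx=0$ and hence $A_Kx=\lambda x$, which is also impossible. Thus $K'$ is stabilizing, and (4) follows from (5). □

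In particular, $\tilde A=A-GP$ is stable. With the current pair $K,P$ we associate

$$T(s)=D(sI-\tilde A)^{-1}B,\qquad p(s)=\det(sI-\tilde A),\qquad p_*(s)=\det(sI-A_*).$$

The following lemma is a form of Kalman's return difference identity [12].

**Lemma 2** *On the imaginary axis, $I-T^HT\ge0$ and $\det(I-T^HT)=|p_*/p|^2$. Moreover, $\|T(\sigma)\|_2<1$ for $\operatorname{Re}\sigma>0$.*

**Proof:** Let $E=P-X_*$. The equation $\mathcal R(P-E)=0$ reads

$$D^HD=-\tilde A^HE-E\tilde A-EGE .$$

Put $Z=(i\omega I-\tilde A)^{-1}B$, so that $\tilde AZ=i\omega Z-B$. Multiplying by $Z^H$ and $Z$ gives

$$I-T^HT=(I-B^HEZ)^H(I-B^HEZ).$$

Since $A_*=\tilde A+GE$, we have $\det(I-B^HEZ)=p_*(i\omega)/p(i\omega)$. The last assertion follows from the maximum principle, because $T(\infty)=0$. □

For $\operatorname{Re}\sigma>0$, the *step with shift $\sigma$* is the step with

$$S=I+T(\sigma)^H. \tag{6}$$

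By Lemma 2, it satisfies the hypothesis of Lemma 1.

It remains to choose the shifts. A well damped closed loop eigenvalue is reflected in the imaginary axis. A cluster of lightly damped eigenvalues is replaced by a multiple shift that has their mean imaginary part and lies much closer to the axis. A parameter $\beta$ determines how much closer.

In the algorithm, STEP($S$) stands for the update $K\leftarrow K+S(B^HP-K)$ followed by $P\leftarrow P(K)$.

**Algorithm 2 (Newton's method with step matrices)**

1. $K\leftarrow K_0$, $\ P\leftarrow P(K)$, $\ \beta_0\leftarrow(10n)^6$.
2. FOR $k=0,1,2,\dots$
   - 2.1 $P_{\rm old}\leftarrow P$; STEP($I$); $\ \nu_k\leftarrow\operatorname{trace}G(P_{\rm old}-P)$. If $\nu_k=0$, stop. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_K=A-GP_{\rm old}$.
   - 2.2 If $k>0$, set $\beta_k\leftarrow\beta_{k-1}^2$ in case $\nu_k\le\nu_{k-1}/\sqrt{\beta_{k-1}}$, and $\beta_k\leftarrow\max\{\beta_0,\sqrt{\beta_{k-1}}\}$ otherwise.
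   - 2.3 Perform STEP($I$) another $n-1$ times.
   - 2.4 If $|\operatorname{Re}\lambda_l|>\beta_k\nu_k$, set $\sigma_l\leftarrow-\bar\lambda_l$. Sort the other eigenvalues by imaginary part. Split them into groups wherever two neighboring imaginary parts differ by more than $\beta_k\nu_k$. For each $\lambda_l$ in a group with mean imaginary part $\omega$, set $\sigma_l\leftarrow\nu_k/\beta_k+i\omega$.
   - 2.5 FOR $l=1,\dots,n$: STEP($I+T(\sigma_l)^H$), where $T$ belongs to the current $K,P$.

   END FOR

We call one pass through Steps 2.1–2.5 a *sweep*. It consists of $2n$ steps. We denote by $P_0,P_1,P_2,\dots$ the successive values of $P$, one for each Lyapunov equation.

**Remark 3** The Bartels–Stewart method [2] computes a Schur form of $A_K$, which supplies the eigenvalues needed in Step 2.1. Since $\tilde A=A_K+BD$, we have

$$I+T(\sigma)=\bigl(I-D(\sigma I-A_K)^{-1}B\bigr)^{-1}.$$

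The same Schur form therefore yields (6) in $O(n^2m+m^3)$ operations. For $m\ll n$, this is small compared with the cost of the Lyapunov equation.

If $m=1$, then (6) is a complex number in the disc with diameter $[0,2]$. An exact line search lets us replace it by two real step sizes.

**Lemma 4** *Let $m=1$, let $A_*$ be stable and let $\operatorname{Re}\sigma>0$. For $t\in[0,2]$, let $T_t$ be the function $T$ that belongs to the pair obtained from $K,P$ by STEP($t$). Then $\operatorname{Im}T_t(\sigma)=0$ for some $t\in[0,2]$. After this step, the step size (6) is real and lies in $(0,2)$.*

**Proof:** By Lemma 1, $T_t(\sigma)$ is defined and continuous on $[0,2]$. By (4), the step with $t=2$ leaves $P$ unchanged, and it replaces $D$ by $-D$. Hence $T_2(\sigma)=-T_0(\sigma)$, and the intermediate value theorem applies. The last assertion follows from Lemma 2. □

**Algorithm 3 (Exact line search, $m=1$)** Proceed as in Algorithm 2, but replace Step 2.5 by

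- 2.5′ FOR $l=1,\dots,n$: find $t\in[0,2]$ with $\operatorname{Im}T_t(\sigma_l)=0$; STEP($t$); STEP($1+T(\sigma_l)$).

This line search finds a zero of a rational function of $t$, and a direct evaluation of that function requires a Lyapunov solve. It is thus more expensive than minimizing the quartic of [4]. For Algorithm 3 we count only the steps taken.

## 3 Convergence

For strictly proper rational vector functions with all poles in the open left half plane, we write

$$\langle x,y\rangle=\frac1{2\pi}\int_{\mathbb R}x(i\omega)^Hy(i\omega)\,d\omega,\qquad \|x\|^2=\langle x,x\rangle .$$

The Euclidean norm of a vector is denoted by $|\cdot|$.

We begin by expressing the gap through a scalar function. Let $P=P(K)$ with $K$ stabilizing, and write

$$p(s)=\prod_l(s+w_l),\qquad p_*(s)=\prod_l(s+z_l),\qquad f=p_*/p .$$

Here $\operatorname{Re}w_l>0$ and $\operatorname{Re}z_l\ge0$, and

$$\rho(P)=\operatorname{trace}(A_*-\tilde A)=\sum_l(w_l-z_l).$$

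The branch of $\log f$ that vanishes at infinity belongs to the Hardy space $H^2$ of the right half plane. It is therefore the Schwarz integral of its real part:

$$-\log f(s)=\int_{\mathbb R}\frac{d\mu(\omega)}{s-i\omega},\qquad d\mu=\frac1{2\pi}\log\frac1{|f(i\omega)|^2}\,d\omega,\qquad \mu(\mathbb R)=\rho(P). \tag{7}$$

The measure $\mu$ is nonnegative by Lemma 2. Its mass is found by multiplying by $s$ and letting $s\to+\infty$.

Let $P^+=P(B^HP)$ be the result of a full step, and let $\nu(P)=\operatorname{trace}G(P-P^+)$. By (4), Parseval's identity and Lemma 2,

$$\nu(P)=\frac1{2\pi}\int\operatorname{trace}(T^HT)\,d\omega\ \ge\ \frac1{2\pi}\int\bigl(1-|f(i\omega)|^2\bigr)\,d\omega . \tag{8}$$

The computable number $\nu(P)$ estimates the gap regardless of the conditioning of the equation.

**Lemma 5** *We have $\rho(P)/(80n)\le\nu(P)\le\rho(P)$. Consequently, $\rho(P^+)\le(1-1/(80n))\,\rho(P)$.*

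The proof is given in Appendix A. The lemma also justifies the stopping rule. If $\nu(P)=0$, then $\rho(P)=0$, so $B^HP=K_*$ and $P^+=X_*$. If the algorithm stops, we continue the sequence $P_j$ as a constant sequence.

Next we determine what a step with a shift achieves. A *trajectory from* $\xi\in\mathbb C^n$ is a pair $(x,u)$ of strictly proper rational functions, with all poles in the open left half plane, such that

$$(sI-A)x(s)-Bu(s)=\xi .$$

Such a pair is the Laplace transform of a decaying solution of $\dot x=Ax+Bu$, $x(0)=\xi$. For Hermitian $X$ put

$$\Phi_X(x,u)=\|u+B^HXx\|^2+\langle x,\mathcal R(X)x\rangle .$$

Integrating the time derivative of $x^HXx$ gives

$$\Phi_X(x,u)+\xi^HX\xi=\langle x,Qx\rangle+\|u\|^2 . \tag{9}$$

The right-hand side does not depend on $X$. Hence $\Phi_X$ increases when $X$ decreases.

For $\operatorname{Re}\sigma>0$, every function $g$ of the class under consideration can be split as

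$$g(s)=\frac{2\operatorname{Re}\sigma\;g(\sigma)}{s+\bar\sigma}+\frac{s-\sigma}{s+\bar\sigma}\,g_\sigma(s),\qquad \|g\|^2=2\operatorname{Re}\sigma\,|g(\sigma)|^2+\|g_\sigma\|^2 . \tag{10}$$

The two terms are orthogonal because $1/(s+\bar\sigma)$ is the reproducing kernel of $H^2$ at $\sigma$. If $(s+\bar\sigma)q_1(s)$ is a denominator for $g$, then $q_1$ is a denominator for the strictly proper function $g_\sigma$. In particular, $g_\sigma=0$ if $q_1=1$.

**Lemma 6** *Let $P'$ be obtained from $K,P$ by the step with shift $\sigma$. If $(x,u)$ is a trajectory, then so is $(x_\sigma,u_\sigma)$, and*

$$\Phi_{P'}(x,u)\ \ge\ \Phi_P(x_\sigma,u_\sigma).$$

**Proof:** Let $(x,u)$ start from $\xi$, and put $a=2\operatorname{Re}\sigma$. By (10),

$$(s-\sigma)\bigl[(sI-A)x_\sigma-Bu_\sigma\bigr]=(s+\bar\sigma)\xi-a(sI-A)x(\sigma)+aBu(\sigma).$$

The right-hand side is affine in $s$ and vanishes at $s=\sigma$. Thus $(x_\sigma,u_\sigma)$ is a trajectory from $\xi-ax(\sigma)$.

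Write $T=T(\sigma)$, $v=u+B^HPx$ and $y=D(\sigma I-\tilde A)^{-1}\xi$. Since $(sI-\tilde A)x=\xi+Bv$, we have $Dx(\sigma)=y+Tv(\sigma)$. Also $\Phi_P(x,u)=\|v\|^2-\|Dx\|^2$. Applying (10) to $v$ and $Dx$, and then minimizing over $v(\sigma)$, we obtain

$$\Phi_P(x,u)-\Phi_P(x_\sigma,u_\sigma)=a\bigl(|v(\sigma)|^2-|y+Tv(\sigma)|^2\bigr)\ \ge\ -a\,y^H(I-TT^H)^{-1}y . \tag{11}$$

The step has $U=-T^H$, so $A_{K'}=\tilde A+BT^HD$. It follows that

$$D(\sigma I-A_{K'})^{-1}\xi=(I-TT^H)^{-1}y .$$

By (4) and (10),

$$\xi^H(P-P')\xi=\bigl\|(I-TT^H)^{1/2}D(sI-A_{K'})^{-1}\xi\bigr\|^2\ \ge\ a\,y^H(I-TT^H)^{-1}y . \tag{12}$$

By (9), the left-hand side of (12) equals $\Phi_{P'}(x,u)-\Phi_P(x,u)$. Adding (11) and (12) proves the lemma. □

After $n$ such steps, the gap is bounded by a scalar quantity that does not depend on the starting point.

**Lemma 7** *Let $P'$ be obtained from any stabilizing gain by a sequence of steps admitted by Lemma 1. Suppose that the sequence includes steps with shifts $\sigma_1,\dots,\sigma_n$, and put $q(s)=\prod_l(s+\bar\sigma_l)$. Then*

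$$\rho(P')\le n\,\|p_*/q-1\|^2 .$$

**Proof:** Let $(x,u)$ be a trajectory with denominator $q$. Go through the steps in reverse order. Apply Lemma 6 at the $n$ steps with shifts, and use the monotonicity of $\Phi$ at all other steps. Each application of Lemma 6 removes one factor of the denominator, so we end with the zero trajectory. Hence $\Phi_{P'}(x,u)\ge0$.

Now let $\psi=p_*/q$ and $d\in\mathbb C^m$. Define

$$x=\psi\,(sI-A_*)^{-1}Bd,\qquad u=-K_*x+(\psi-1)d .$$

Both functions are strictly proper with denominator $q$, since $p_*$ cancels the poles of the resolvent. They form a trajectory from $Bd$, and $\Phi_{X_*}(x,u)=\|\psi-1\|^2|d|^2$. By (9),

$$d^HB^H(P'-X_*)Bd=\Phi_{X_*}(x,u)-\Phi_{P'}(x,u)\le\|\psi-1\|^2|d|^2 .$$

The matrix $B^H(P'-X_*)B$ has rank at most $n$, and its trace is $\rho(P')$. □

**Remark 8** If $A_*$ is stable, the choice $q=p_*$ closes the gap in $n$ steps. But this choice needs the eigenvalues of the Hamiltonian matrix, whose computation is the main work of the Schur method [15]. Algorithm 2 uses only the current closed loop eigenvalues. Near a multiple eigenvalue of $A_*$, each of them is a poor approximation. The proof of the next lemma shows that the mean of their imaginary parts is a much better one.

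We define the *scales* of equation (1) to be the numbers $\operatorname{Re}z_l$ and the differences between neighbors in the sorted list of the numbers $\operatorname{Im}z_l$. There are at most $2n-1$ scales, and they do not change during the iteration.

**Lemma 9** *Let $P$ be the iterate at the beginning of a sweep. Let $\rho=\rho(P)>0$ and $\nu=\nu(P)$, and let $\beta\ge(10n)^6$ be the parameter of the sweep. If no scale lies in the interval $(\rho\beta^{-8},\rho\beta^8)$, then the shifts of Step 2.4 satisfy*

$$\|p_*/q-1\|^2\le44\,n^2\,\nu/\beta .$$

The proof is given in Appendix B. With it we can bound the number of steps.

**Theorem 10** *There is an absolute constant $c$ with the following property. Assume (H), and let $P_j$ be the iterates of Algorithm 2. Then all gains are stabilizing, $P_0\ge P_1\ge\dots\ge X_*$, and for every $\varepsilon\in(0,1)$,*

$$\rho(P_j)\le\varepsilon\,\rho(P_0)\qquad\text{for all }\ j\ge c\,n^2\log\bigl(2n\log(e/\varepsilon)\bigr).$$

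**Proof:** Stability and monotonicity follow from Lemmas 1 and 2.

Let $\rho^{(k)}$ be the gap at the beginning of sweep $k$. Suppose that $\rho^{(N)}>\varepsilon\rho^{(0)}$; we will bound $N$. For $k\le N$ put

$$\ell_k=\log(\rho^{(0)}/\rho^{(k)}),\qquad b_k=\log\beta_k .$$

Call $b_k$ the *level* of sweep $k$. It has the form $2^hb_0$ with an integer $h\ge0$. Call sweep $k<N$ a *success* if $\nu_{k+1}\le\nu_k/\sqrt{\beta_k}$, and a *failure* otherwise. A success doubles the level. A failure halves it, unless the level is $b_0$. We use three facts.

(a) Every sweep has $\ell_{k+1}-\ell_k\ge1/80$. This follows from Lemma 5, because a sweep contains $n$ full steps.

(b) A success has $\ell_{k+1}-\ell_k\ge b_k/6$. Indeed, Lemma 5 and the inequality $80n\le\beta_k^{1/3}$ give
$$\rho^{(k+1)}\le80n\,\nu_{k+1}\le80n\,\rho^{(k)}\beta_k^{-1/2}\le\rho^{(k)}\beta_k^{-1/6}.$$

(c) There are at most $2n-1$ fixed *marks* on the real line such that, at every failure, $\ell_k$ is at distance less than $8b_k$ from a mark. The marks are the numbers $\log(\rho^{(0)}/\delta)$, where $\delta$ runs through the positive scales. If no mark is that close, Lemmas 7 and 9 give
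$$\nu_{k+1}\le\rho^{(k+1)}\le44n^3\nu_k/\beta_k\le\nu_k/\sqrt{\beta_k},$$
so the sweep is a success.

Fix a level $b$. Between two consecutive successes at level $b$ there is a failure at level $2b$. Select one such failure for each consecutive pair. By (b), the values $\ell_k$ at the selected failures are at least $b/6$ apart. By (c), each of them lies in an interval of length $32b$ centered at a mark, and such an interval contains at most $193$ of them. Hence there are at most $1+193(2n-1)\le386n$ successes at level $b$.

By (b), a success can occur only at a level $b\le6\log(1/\varepsilon)$. Since $b_0>6$, there are at most $1+\log_2\log(e/\varepsilon)$ such levels.

The number of failures above level $b_0$ is at most the number of successes. By (a) and (c), there are at most $(2n-1)(1280\,b_0+1)$ failures at level $b_0$. Altogether,

$$N\le772\,n\bigl(1+\log_2\log(e/\varepsilon)\bigr)+2n\bigl(7680\log(10n)+1\bigr).$$

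Each sweep has $2n$ steps, and the theorem follows. □

The gap also controls the residual and the error in norm, in the critical case as well.

**Corollary 11** *Assume (H). Let $L$ be any stabilizing gain, and let $H$ solve $A_L^HH+HA_L=-I$. Put $e_j=\|P_j-X_*\|_2$, and let $P_j^+$ be the result of a full step from $P_j$. Then*

$$\|\mathcal R(P_j^+)\|_2\le\rho(P_j)\,e_j,\qquad \|P_j^+-X_*\|_2\le\rho(P_j)\Bigl(\sqrt{\|H\|_2\,e_j}+2\|H\|_2\|L-K_*\|_2\Bigr)^2 . \tag{13}$$

*If $A_*$ is stable, take $L=K_*$ and put $\theta_j=\|H\|_2\operatorname{trace}(G)\,e_j$ and $\kappa=\theta_0$. Then Algorithm 2 reaches $\theta_j\le1/2$ within*

$$O\bigl(n^2\log(2n\log(e+\kappa))\bigr)$$

*steps. Every full step gives $\theta_{j+1}\le\theta_j^2$, and no step increases $\theta_j$.*

**Proof:** For $Y\ge0$ we have $\|YGY\|_2\le\|Y\|_2\operatorname{trace}(GY)$. Put $Y=P_j-P_j^+$ and $E=P_j^+-X_*$. Both matrices lie between $0$ and $P_j-X_*$. Lemma 1 gives $\mathcal R(P_j^+)=-YGY$, which proves the first inequality.

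With $\Delta=L-K_*$,

$$-(A_L^HE+EA_L)=-\mathcal R(P_j^+)-EGE+\Delta^HB^HE+EB\Delta .$$

Since $\|B^HE\|_2^2\le\rho(P_j)\|E\|_2$, this implies

$$\|E\|_2\le\|H\|_2\Bigl(\rho(P_j)\,e_j+2\|\Delta\|_2\sqrt{\rho(P_j)\|E\|_2}\Bigr).$$

Solving for $\sqrt{\|E\|_2}$ gives the second inequality.

For $L=K_*$, a full step therefore gives $\theta_{j+1}\le\|H\|_2\,\rho(P_j)\,\theta_j$. Since $\|H\|_2\,\rho(P_j)\le\theta_j$, this is at most $\theta_j^2$. It is also at most $\varepsilon\kappa^2$ once $\rho(P_j)\le\varepsilon\rho(P_0)$. Apply Theorem 10 with $\varepsilon=1/(2(1+\kappa)^2)$, and note that a full step occurs among any $n+1$ consecutive steps. □

Our last theorem concerns the iteration of [4] with real step sizes.

**Theorem 12** *Assume (H), and suppose that $m=1$ and that $A_*$ is stable. Let $K_0=B^HX_0$ with $X_0$ Hermitian. Then Algorithm 3 is an iteration*

$$X_{j+1}=X_j+t_jN_j,\qquad t_j\in[0,2],$$

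*where $N_j$ is the Newton direction at $X_j$. The matrices $P_j=X_j+N_j$ satisfy the conclusions of Theorem 10 and Corollary 11, with a larger absolute constant. If the data and $X_0$ are real, then so are all iterates.*

**Proof:** By Lemma 4, all step sizes are real and lie in $[0,2]$. The second step of each pair in Step 2.5′ is the step with shift $\sigma_l$. Lemma 7 allows the additional steps in between. The previous proofs therefore apply, with $3n$ steps in each sweep. □

## 4 Examples

The following examples are worked out exactly.

**Example 1, continued** Write $K=(k_1,\dots,k_n)$, so that $\det(sI-A_K)=s^n+k_ns^{n-1}+\dots+k_1$. For real $K$, the $(1,1)$ entry of the Lyapunov equation shows that a full step halves $k_1$. In Algorithm 1, the matrix $A-GP_j$ therefore has

$$\prod_lw_l=2^{-j-1}k_1,$$

where $k_1>0$ is the first entry of $K_0$.

Lemma 2 gives $\prod_l(\omega^2+w_l^2)\ge\omega^{2n}$ for all real $\omega$, so $\sum_lw_l^2\ge0$. Hence

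$$\sum_l|w_l|^2\le2\sum_l(\operatorname{Re}w_l)^2\le2\rho(P_j)^2 .$$

The inequality between the arithmetic and geometric means now gives

$$\rho(P_j)\ge\sqrt{n/2}\,\bigl(2^{-j-1}k_1\bigr)^{1/n}.$$

For Algorithm 2, all scales are zero, so Lemma 9 applies to every sweep. After $k$ sweeps, the gap has been multiplied by at most $\beta_0^{-(2^k-1)/2}$. All shifts are real here, and so all step sizes lie in $(0,2)$.

**Example 2** Let $n=m=1$, $A=0$, $B=1$, $Q=\delta^2$ with $0<\delta<1$, and $K_0=1$. Then $X_*=\delta$ and $\kappa\le1/(4\delta)$. Algorithm 1 has $P_j\ge2^{-j-1}$, so it needs at least $\log_2\kappa$ steps to reach $\theta_j\le1/2$. Corollary 11 replaces this count by $O(\log\log\kappa)$ as $\kappa\to\infty$.

The step with real shift $\sigma$ gives $K'=(\sigma P+\delta^2)/(\sigma+P)$. For $\sigma=\delta$ this is the exact solution, as in [4, Remark 3].

**Example 3** This example shows why a real step size may need preparation. Take Example 1 with $n=2$ and the stabilizing gain $K=\bigl(\tfrac{1+i}2,\,1\bigr)$. Then

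$$P=\begin{bmatrix}1/2&1/2\\1/2&1\end{bmatrix},\qquad D=\bigl(\tfrac i2,\,0\bigr),\qquad T(s)=\frac{i}{2s^2+2s+1}.$$

The optimal gain is zero. A real step size $t$ gives a gain with first entry $\tfrac12+\tfrac i2(1-t)$, whose modulus is at least $1/2$ for every $t$.

The step with real shift $\sigma$ gives the first entry $(\sigma^2+\sigma)/(2\sigma^2+2\sigma+1)$. As $\sigma\to0$, this entry tends to zero and the step size tends to $1-i$. Alternatively, the real step $t=1$ makes the gain real, after which the step size (6) is real as well.

## 5 Conclusions

Step size control can shorten the linear phase of Newton's method for the CARE exponentially. Under (H), an explicit step matrix gives a number of Lyapunov solves that is doubly logarithmic in the required reduction of the gap. The bound is uniform over all equations of a given order. For one input and a stabilizing solution, real step sizes in $[0,2]$ and an exact line search give the same bound on the number of Newton steps.

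The constants in our proofs are large, and $\beta_0$ was chosen for the analysis. We have not studied rounding errors or made numerical experiments. We also do not know whether the factor $n^2$ can be lowered, or whether an inexpensive rule with real scalar step sizes attains the bound for $m>1$.

## A Proof of Lemma 5

The inequality $\nu\le\rho$ and the identity $\rho(P^+)=\rho-\nu$ follow from Lemma 1 and the definitions. By (7) and (8), it remains to show that

$$\int\log\frac1{|f|^2}\,d\omega\le80n\int(1-|f|^2)\,d\omega . \tag{14}$$

We regard $p$, $p_*$ and $f$ as functions of $\omega$, and write $|\cdot|$ for the Lebesgue measure of a set.

We use the Remez inequality [6, Section 5.1] in the following form. If $g$ is a polynomial of degree at most $n$, $J$ is an interval, and $M\subset J$ has positive measure, then

$$\max_J|g|\le\bigl(4|J|/|M|\bigr)^n\sup_M|g| . \tag{15}$$

For complex $g$, this follows by applying the real version to $|g|^2$.

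By (15), for $g\neq0$ the subset of $J$ on which $|g|\le e^{-t}\max_J|g|$ has measure at most $4e^{-t/n}|J|$. Integrating over $t$ gives

$$\frac1{|J|}\int_J\log|g|\,d\omega\ \ge\ \log\max_J|g|-n(1+\log4). \tag{16}$$

Let $\Omega=\{\omega:|f|^2<1/2\}$, which is a bounded open set. Outside $\Omega$ we have $\log(1/|f|^2)\le2(1-|f|^2)$.

Cover $\Omega$ by the maximal dyadic intervals $J$ with $|J\cap\Omega|>|J|/4$. They are disjoint, and their total length is at most $4|\Omega|$. By maximality, $|J\cap\Omega|\le|J|/2$ for each of them.

On $J\setminus\Omega$ we have $|p|\le\sqrt2\,|p_*|$. Thus (15) gives $\max_J|p|\le8^n\sqrt2\,\max_J|p_*|$. Applying (16) to $p_*$, we get

$$\frac1{|J|}\int_J\log\frac{|p|}{|p_*|}\,d\omega\le n\log8+\tfrac12\log2+n(1+\log4)\le5n .$$

The integrand is nonnegative, so summing over the intervals gives

$$\int_\Omega\log\frac1{|f|^2}\,d\omega\le40n\,|\Omega|\le80n\int_\Omega(1-|f|^2)\,d\omega .$$

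This proves (14). □

## B Proof of Lemma 9

The assertion is invariant under a scaling of $s$, so we may assume that $\rho=1$. Put $r=\nu/\beta$. By Lemma 5,

$$\frac1{80n}\le\nu\le1,\qquad r\ge\frac1{80n\beta}.$$

We use $\beta\ge10^6n^6$ without further comment. For brevity, we call the numbers $z_l$ *zeros* and the numbers $w_l=-\lambda_l$ *poles*, and we count both with multiplicity.

By hypothesis, each zero is either *light*, with $\operatorname{Re}z\le\beta^{-8}$, or *heavy*, with $\operatorname{Re}z\ge\beta^8$. The imaginary parts of two zeros differ by at most $(n-1)\beta^{-8}$ or by at least $\beta^8$. The light zeros thus fall into clusters.

For each cluster, choose a member $z$ and call $c=i\operatorname{Im}z$ its *center*. The members of the cluster are within $\beta^{-7}$ of $c$. All other zeros, and all other centers, are at distance at least $\beta^8$ from $c$.

*Step 1: The poles near a cluster.* For imaginary $c$ and $\tau>0$, let

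$$g(\zeta)=\frac{\tau}{\tau+\zeta-c}.$$

For $\operatorname{Re}\zeta\ge0$ we have

$$\operatorname{Re}g\ge0,\qquad |g|\le\min\{1,\ \tau/|\zeta-c|\},\qquad |1-g|\le|\zeta-c|/\tau .$$

Differentiating (7) at $s=\tau-c$ gives

$$\Bigl|\sum_lg(w_l)-\sum_lg(z_l)\Bigr|\le\frac1\tau . \tag{17}$$

Let $c$ be the center of a cluster with $k$ members, and let $\tau=8$ or $\tau=\beta^7$. Then

$$\Bigl|\sum_lg(z_l)-k\Bigr|\le n\beta^{-7}/\tau+n\tau\beta^{-8}\le\frac18,$$

and therefore $|\sum_lg(w_l)-k|\le1/4$.

For $\tau=8$, the poles farther than $16n$ from $c$ contribute at most $1/2$ to this sum. Hence at least $k$ poles lie within $16n$ of $c$.

For $\tau=\beta^7$, each pole within $\beta^7/(2n)$ of $c$ has $\operatorname{Re}g\ge1-1/(2n)$. If there were $k+1$ such poles, the real part of the sum would be at least $k+1/2$. Hence there are at most $k$ of them.

Thus exactly $k$ poles lie within $16n$ of $c$. We call them *light* and pair them with the zeros of the cluster. Paired points differ by at most $17n$. The remaining poles, which we call *heavy*, are farther than $\beta^7/(2n)$ from every center. There are as many heavy poles as heavy zeros.

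*Step 2: Heavy poles have real part greater than $\beta^6$.* Suppose that a heavy pole $w$ has $\operatorname{Re}w\le\beta^6$. Take $c=i\operatorname{Im}w$ and $\tau=\beta^6$ in (17). Every zero is at distance at least $\beta^7/(4n)$ from this point, so

$$\sum_l|g(z_l)|\le4n^2/\beta\le1/8 .$$

But $\sum_l\operatorname{Re}g(w_l)\ge\operatorname{Re}g(w)\ge1/2$, which contradicts (17).

Since $32n\le\beta\nu\le\beta$, Step 2.4 of the algorithm keeps exactly the heavy poles and groups the light poles by cluster. So $q$ arises from $p$ by replacing each light pole with $r+i\eta$, where $\eta$ is the mean imaginary part of the poles in its cluster.

*Step 3: The heavy factor.* Let $f_h$ be the product of the factors $s+z$ over the heavy zeros, divided by the product of the factors $s+w$ over the heavy poles.

For a light pair,

$$\log\frac{s+w}{s+z}=\int_z^w\frac{d\zeta}{s+\zeta}.$$

Together with (7), this shows that $\log f_h$ is an integral of the kernels $1/(s+\zeta)$, $\operatorname{Re}\zeta\ge0$, against a complex measure. The total variation of this measure is at most $1+17n^2\le18n^2$.

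On the line $\operatorname{Re}s=\beta^5$, each kernel has modulus at most $\beta^{-5}$. Its $L^2$ norm there, with respect to $d\omega/2\pi$, is at most $(2\beta^5)^{-1/2}$. Since $|e^x-1|\le2|x|$ for $|x|\le1$, the function $f_h-1$ has modulus at most $36n^2\beta^{-5}$ and $L^2$ norm at most $36n^2(2\beta^5)^{-1/2}$ on this line.

To transfer these bounds to the imaginary axis, let

$$\Theta(s)=\prod\frac{s+w}{\bar w-s},$$

where the product is over the heavy poles. The function $(f_h-1)\Theta$ is strictly proper and analytic for $\operatorname{Re}s<\beta^6$. Its supremum and its $L^2$ norm on the imaginary axis are therefore bounded by those on the line $\operatorname{Re}s=\beta^5$. We have $|\Theta|=1$ on the axis, and $|\Theta|\le((\beta+1)/(\beta-1))^n\le2$ on the line. Consequently,

$$\sup_\omega|f_h(i\omega)-1|\le72n^2\beta^{-5},\qquad \|f_h-1\|\le72n^2(2\beta^5)^{-1/2}\le\sqrt r . \tag{18}$$

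*Step 4: The mean imaginary part is accurate.* Fix a cluster with center $c$. Let $\delta=\operatorname{Im}\sum(z-w)$, where the sum is over the pairs of this cluster. We evaluate $\log|f|$ at the two points $s=-c\pm i\beta^{5/2}$ of the imaginary axis. There are three contributions.

- For $|x|\le1/2$ we have $\bigl|\log|1+x|-\operatorname{Re}x\bigr|\le|x|^2$. The pairs of the cluster therefore contribute $\pm\delta\beta^{-5/2}$, with an error of at most $257n^3\beta^{-5}$.
- The pairs of the other clusters contribute at most $34n^2\beta^{-8}\le n^3\beta^{-5}$ in modulus.
- By (18), the heavy factor contributes at most $144n^2\beta^{-5}$ in modulus.

By Lemma 2, $\log|f|\le0$ at both points. Hence

$$|\delta|\le402n^3\beta^{-5/2}\le\beta^{-2}.$$

Every zero $z$ of the cluster thus satisfies

$$|z-i\eta|\le2\beta^{-7}+\beta^{-2}\le r/n . \tag{19}$$

*Step 5: Conclusion.* We have $p_*/q=f_h\prod\varphi_z$, where the product is over the light zeros and

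$$\varphi_z(s)=\frac{s+z}{s+r+i\eta}.$$

By (19), $|\varphi_z|\le1+1/n$ on the imaginary axis, and

$$\|\varphi_z-1\|=\frac{|z-i\eta-r|}{\sqrt{2r}}\le\sqrt{2r}.$$

Any product of these factors has modulus at most $e$ on the axis. A telescoping sum and (18) now give

$$\|p_*/q-1\|\le e\bigl(\sqrt r+n\sqrt{2r}\bigr).$$

Squaring yields $\|p_*/q-1\|^2\le44n^2r$. □
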